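# Stepsize reversed: A monotone learning rate schedule with the Chebyshev rate on analytic strongly convex losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The Unified Budget-Aware (UBA) schedule of Tang et al. is obtained by solving a min-max problem for a quadratic model and sorting the solution. Sorting is free for quadratics, but on other losses it could amplify the neglected terms exponentially. We study how far the quadratic guarantee extends, for exact gradient descent on strongly convex losses with condition number $\kappa\ge4$ and for large budgets. The answer depends on the direction of sorting. On one analytic loss in two variables, no nonincreasing schedule accelerates, and for $\kappa\ge10$ the min-max optimal UBA schedule diverges exponentially. The same learning rates in increasing order, after a short constant phase, attain the full Chebyshev exponent on every loss in this class that is analytic near its minimizer. The nonlinear errors cancel, because the partial residual polynomials factor into Blaschke products in the time variable. We also find how much smoothness this requires: a monotone schedule can guarantee an exponent of order $\kappa^{-1/2}$ if and only if $\Omega(\kappa)$ derivatives of the loss are bounded. The positive results assume exact arithmetic and no gradient noise.

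## 1 Introduction

When the number of training iterations is fixed in advance, the whole learning rate schedule can be designed for that budget. Tang et al. [1] do this by replacing the loss with its quadratic expansion at a nearby minimum and minimizing the worst error over a range of curvatures. The solution is an unordered set of learning rates. They sort it and fit a smooth curve, the UBA schedule. Their Proposition 1 shows that, for one choice of parameters, this curve is the exact min-max solution. Its error after $T$ steps is then of order $e^{-RT}$, where

$$R=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\sim\frac2{\sqrt\kappa}.$$

The best constant learning rate only has an exponent of about $2/\kappa$.

Real losses are not quadratic, and sorted orders look badly suited to them. A sorted schedule takes all its unstable steps consecutively, so it can magnify an error by a factor exponential in $T$. The known accelerated schedules for non-quadratic strongly convex losses avoid this by mixing long and short steps. This leaves the following question.

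> *Can a sorted schedule keep its quadratic guarantee when the loss is not quadratic?*

We show that it can, provided that it is sorted upward and the loss is very smooth. Neither condition can be dropped.

**Main contributions** (for exact gradient descent and $\kappa\ge4$):

1. We construct an analytic, strongly convex loss on which no nonincreasing schedule accelerates. This covers single-phase UBA with any hyper-parameters.
2. We prove that the reversed UBA schedule keeps the quadratic min-max value, up to a factor of two, at analytic minima with Hessian spectrum in the design range. The start only needs to be polynomially close in the budget. The estimate is dimension-free.
3. We deduce that one nondecreasing schedule, depending only on $T$ and the curvature bounds, attains the exponent $R$ from any start on every analytic loss with those bounds.
4. We prove that $\Theta(\kappa)$ bounded derivatives are necessary and sufficient for a monotone schedule to guarantee an exponent of order $R$.

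## 2 Related work

**Budgeted training.** Li et al. [2] adapt schedules to a fixed budget, and Tang et al. [1] derive one from a min-max model. The exact solution of that model is Young's set of Chebyshev steps [3]. Its sorted orders are classically unstable. Lebedev and Finogenov [4] found stable interleaved orders, and Agarwal et al. [5] extended their analysis to general bounded perturbations. They also reported non-convergence of a Chebyshev schedule on a non-quadratic loss.

**Learning rate schedule.** On all smooth strongly convex losses, the silver schedule [6] has an exponent of order $\kappa^{-0.786\ldots}$. Jeong and Hong [7] proved this optimal, sharpening Liu and Ye [8]. That class has no bounds on higher derivatives. Faster rates are known with random steps on separable losses [9] and with cyclic steps on bimodal spectra [10]. Linearization also shows that repeating one long Chebyshev block gives nearly the exponent $R$ locally. All these schedules oscillate. Pasechnyuk-Vilensky and Takáč [11] extend the Chebyshev bound to Lipschitz Hessians, using momentum. To our knowledge, no monotone schedule was known to accelerate on a general class of non-quadratic strongly convex losses.

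**Delayed instability.** Neishtadt [12] showed that a slowly varying analytic system can follow an unstable equilibrium for a long time. Baesens [13] studied this effect for maps, and Itin [14] discusses it for optimizers at the edge of stability. We borrow the idea of complex time from this literature. Our problem needs an estimate for the entire sweep, uniform over an interval of eigenvalues. Our tools are rational interpolation series [15] and integral solutions of analytic difference equations [16]. In the lower bound of Theorem 2, a selected long step activates a new direction, as in Ma and Chen [17].

## 3 Budgeted-iteration training with monotone schedules

### 3.1 Finite optimization beyond the quadratic model

Fix $\kappa\ge4$ and $\mu=1/\kappa$. We normalize the largest curvature to $1$ and place the minimizer at the origin. Except in Proposition 2, losses satisfy

$$\mu I\preceq\nabla^2f\preceq I\quad\text{on }\mathbb R^N.\tag{1}$$

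A schedule is a predetermined list $\eta_0,\dots,\eta_{T-1}\ge0$, and $W_{t+1}=W_t-\eta_t\nabla f(W_t)$.

For a length $n\ge2$, put

$$\delta=\frac\pi n,\qquad \theta_j=\Big(j+\frac12\Big)\delta,\qquad r_j=\frac{1+\mu}2+\frac{1-\mu}2\cos\theta_j\qquad(0\le j<n).$$

The *ascending sweep* is $\eta_t=1/r_t$, and the *descending sweep* is its reverse. With $\eta_{\min}=1$, $\eta_{\max}=\kappa$ and $\varphi=2\kappa$, the first phase of UBA is the descending sweep and the second phase is the ascending sweep. Write

$$p_t(\lambda)=\prod_{j<t}(1-\lambda/r_j).$$

On quadratics, both sweeps have the optimal worst-case factor $\max_{[\mu,1]}|p_n|=1/\cosh(nR)$.

**Definition (Monotone rates).** Fix $M>0$ and an integer $k\ge3$. Let $\mathcal F_k$ consist of the $C^{k+1}$ losses, in any dimension, that satisfy (1) and $\|\nabla^jf\|\le M$ for $3\le j\le k+1$. Let $\mathcal E_k(\eta)$ be the supremum of $\|W_T\|$ over $f\in\mathcal F_k$ and $\|W_0\|\le1$. Set

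$$R_k^\uparrow=\limsup_{T\to\infty}\ \sup_{\eta\text{ nondecreasing}}\ \frac1T\log\frac1{\mathcal E_k(\eta)},$$

and define $R_k^\downarrow$ in the same way for nonincreasing schedules. We also write

$$\beta_k=\frac{6\kappa}{k-2}\,e^{-k/(2\kappa)}.$$

### 3.2 Theoretical analysis

We begin with the decaying direction, on which [1] concentrates. All proofs are in Appendix B.

**Proposition 1.** *Let $0<\gamma\le1/10$. There are $c>0$ and a real-analytic loss on $\mathbb R^2$ satisfying (1) with the following property. For every $T\ge1$, every nonincreasing schedule, and every start $(x_0,0)$ with $0<x_0\le1$,*

$$\|W_T\|\ge\frac{c\,x_0^2}{T}\Big(1-\frac{2+\gamma}\kappa\Big)^T.$$

*If $\kappa\ge10$, the descending sweep of length $T$ gives $\|W_T\|\ge c\,x_0^2e^{T/20}$. For any given $k$ and $M$, the loss can be chosen in $\mathcal F_k$.*

The descending sweep therefore diverges even from a start polynomially close to the minimum. Reversing it removes the problem.

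**Proposition 2.** *Suppose that $\nabla f(W)=HW+Q(W)+E(W)$ for real $\|W\|<\varrho$, where:*

- *$H$ is symmetric with spectrum in $[\mu,1]$;*
- *$Q$ is holomorphic on the complex ball $\|z\|<\varrho$, real at real points, and $\|Q(z)\|\le M\|z\|^2$ there;*
- *$\|E(W)\|\le M\|W\|^k$.*

*Let $\varepsilon=\|W_0\|$ satisfy*

$$100Mn^4\varepsilon\le1,\qquad 3\sqrt n\,\varepsilon<\varrho,\qquad 3\sqrt n\,\varepsilon\le e^{-\beta_kn/\kappa}.\tag{2}$$

*The last condition is not needed if $E=0$. Then the ascending sweep of length $n$ satisfies*

$$\|W_n-p_n(H)W_0\|\le\frac{100Mn^4\varepsilon^2}{\cosh(nR)},\qquad\text{and hence}\qquad \|W_n\|\le\frac{2\varepsilon}{\cosh(nR)}.$$

For an analytic loss we can take $E=0$. A term-by-term estimate cannot give this result. For large $\kappa$, the first three quarters of the sweep shrink the flattest direction only by $e^{-O(n/\kappa)}$. The last quarter multiplies an error in the sharpest direction by more than $3^{n/4-1}$. Individual nonlinear errors can thus become exponentially large, while Proposition 2 shows that their sum is exponentially small.

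Every step of the sweep exceeds $1$. We can therefore prepend steps of size $1$ without losing monotonicity, which makes the guarantee global.

**Theorem 1.** *Let $f$ satisfy (1) and be real-analytic near its minimizer. Take $\lceil\log^2T\rceil$ steps of size $1$, followed by the ascending sweep of length $n=T-\lceil\log^2T\rceil$. For every $W_0$ and every $T\ge T_0(f,W_0,\kappa)$, this nondecreasing schedule gives*

$$\|W_T\|\le\frac{\|W_0\|}{\cosh(nR)}=e^{-RT+O(\log^2T)}\|W_0\|.$$

This applies, for example, to $\ell_2$-regularized logistic and softmax regression. The next theorem measures how much of the analyticity is needed.

**Theorem 2.** *For all $\kappa\ge4$, $k\ge3$ and $M>0$,*

$$\frac{R}{1+\beta_k}\le R_k^\uparrow\le\min\Big\{R,\ \frac{100\sqrt k}{\kappa}\Big\},\qquad R_k^\downarrow\le\log\frac\kappa{\kappa-2}.$$

*In particular, as $\kappa\to\infty$, monotone schedules attain an exponent of order $R$ on $\mathcal F_k$ if and only if $k=\Omega(\kappa)$.*

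**Table 1.** Best guaranteed exponents of monotone schedules for large $\kappa$.

| Losses satisfying (1) | Nonincreasing | Nondecreasing |
|---|---|---|
| Quadratic [1, 3] | $R$ | $R$ |
| Analytic | $\sim2/\kappa$ | $R$ |
| $\mathcal F_k$ with $k=\Omega(\kappa)$ | $\sim2/\kappa$ | $\Theta(R)$ |
| $\mathcal F_k$ with $k=o(\kappa)$ | $\sim2/\kappa$ | $o(R)$ |

## 4 Conclusion

The min-max exponent behind UBA extends from quadratics to all analytic losses satisfying (1), once the schedule is reversed and given a short constant start. No nonincreasing schedule has such a guarantee. With only $o(\kappa)$ bounded derivatives, no monotone schedule has it.

These results concern exact gradient descent, and we report no experiments. Rounding errors and minibatch noise do not benefit from the cancellation, and the ascending sweep can amplify them exponentially. We therefore do not propose it for practical training, and our results do not conflict with the experiments of [1].

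Two questions remain open. We have not determined the order of $R_k^\uparrow$ for $1\ll k\ll\kappa$. We also do not know whether the constant phase in Theorem 1 can be removed.

## Appendix A Methodology

**Conceptual illustration.** A forcing term proportional to $p_t(r_i)$ is harmless, because its accumulated effect telescopes. We therefore expand the whole trajectory in the sequences $t\mapsto p_t(r_i)$. The difficulty is to show that a nonlinear function of such a combination again has moderate coefficients. After a change of the time variable, these sequences are values of bounded holomorphic functions on a half-plane. Composition with $Q$ preserves this property, and a contour integral then bounds the coefficients.

**Classical facts.** We use the following results.

**(F1)** Every real polynomial $q$ of degree at most $n$ with $q(0)=1$ has $\max_{[\mu,1]}|q|\ge1/\cosh(nR)$. Equality holds for $p_n$ [3, 18].

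**(F2)** Markov's inequality [18]: if $\deg q\le n$, then on $[\mu,1]$,
$$\max|q'|\le\frac{2n^2}{1-\mu}\max|q|\le3n^2\max|q|.$$

**(F3)** Fejér's inequality: the Lagrange basis polynomials $\ell_i$ of the nodes $r_i$ satisfy $\sum_i\ell_i^2\le2$ on $[\mu,1]$. Indeed, at $\lambda=\frac{1+\mu}2+\frac{1-\mu}2\cos\theta$, discrete orthogonality of cosines gives $\sum_i\ell_i(\lambda)^2=\frac1n\big(1+2\sum_{m=1}^{n-1}\cos^2m\theta\big)$.

**(F4)** For $|\operatorname{Re}z|<\pi$ and real $y$ [19],
$$\int_0^\infty\frac{\sinh zx}{\sinh\pi x}\cos(xy)\,dx=\frac{\sin z}{2(\cosh y+\cos z)}.$$

**(F5)** Let $v$ have the arcsine distribution on $[h,\kappa]$, and put $U(\eta)=\mathbb E\log|v-\eta|$. Then $U$ is continuous, constant on $[h,\kappa]$, and increasing on $[\kappa,\infty)$. For $\eta<h$, $U'(\eta)=-[(h-\eta)(\kappa-\eta)]^{-1/2}$ [20].

## Appendix B Propositions and lemmas

### B.1 Proof of Proposition 1

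Let
$$\psi(x,y)=\frac{x^2y}{\sqrt{1+x^2+y^2}}.$$
This is the restriction to $\zeta=1$ of a function of $(\zeta,x,y)$ that is homogeneous of degree two and smooth away from the origin. Hence each derivative of $\psi$ of order at least two is bounded. Let $C_0\ge2$ bound $\|\nabla^2\psi\|$. For $\sigma>0$, define

$$f=\frac a2x^2+\frac b2y^2-\sigma\psi,\qquad a=1-C_0\sigma,\qquad b=\mu+C_0\sigma,\qquad a'=a-2\sigma.$$

Choose $\sigma\le\mu/4$ so small that $a'\ge0.99$, $b\le0.26$ and $2b/a'\le(2+\gamma)/\kappa$. Then $f$ satisfies (1) and is minimized at the origin. Decreasing $\sigma$ further puts $f$ in $\mathcal F_k$.

Since $|\psi_x|\le2|x|$, the iteration has the form

$$x_{t+1}=(1-\eta_t\lambda_t)x_t\quad\text{with }\lambda_t\in[a',1],\qquad y_{t+1}=(1-\eta_tb)y_t+\eta_t\sigma\psi_y(x_t,y_t).$$

Put $\phi(x)=x^2/\sqrt{1+x^2}$ and $\phi_t=\phi(x_t)$. Differentiation gives
$$\psi_y=\phi(x)\Big(1+\frac{y^2}{1+x^2}\Big)^{-3/2}.$$
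Thus $0\le\psi_y\le\phi$ everywhere, and $\psi_y\ge\frac23\phi$ when $|y|\le\phi/2$.

Call a step *long* if $\eta_ta'\ge2$. By monotonicity, the long steps are those with $t<s$ for some $s$. Since $\phi(x)/|x|$ increases with $|x|$,

$$\phi_{t+1}\ge(\eta_ta'-1)\phi_t\ge\phi_t\qquad(t<s).\tag{3}$$

Let $v_t=y_t/\phi_t$, so that $v_0=0$. We show by induction that

$$0\le v_{t+1}\le\tfrac12\quad\text{and}\quad y_{t+1}\ge\tfrac14\eta_t\sigma\phi_t\qquad(t<s).\tag{4}$$

Assume $0\le v_t\le\frac12$. By (3),

$$v_{t+1}\le(1-\eta_tb)^+v_t+\frac{\sigma}{a'-1/\eta_t}\le\frac{1-2\mu}2+3\sigma\le\frac12.\tag{5}$$

If $\eta_tb\le1$, then $y_{t+1}\ge\frac23\eta_t\sigma\phi_t$. If $\eta_tb>1$, then either $t=0$ or $\eta_{t-1}b>1$. In both cases $v_t\le\sigma/(a'-b)$, by the first inequality of (5) at the previous step. Hence

$$y_{t+1}\ge\eta_t\sigma\phi_t\Big(\frac23-\frac b{a'-b}\Big)\ge\frac14\eta_t\sigma\phi_t.$$

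This proves (4).

For $t\ge s$ we have $y_{t+1}\ge(1-2b/a')y_t\ge0$. If $s\ge1$, then (3) and (4) give $y_s\ge\frac14\sigma\phi_0\prod_{t<s}(\eta_ta'-1)$. If $s=0$ and $\eta_0\ge1/(2T)$, then $y_1\ge\sigma\phi_0/(2T)$. If $\eta_0<1/(2T)$, then $x_T\ge x_0/2$. In every case,

$$\|W_T\|\ge\frac{\sigma\phi_0}{4T}\Big(1-\frac{2+\gamma}\kappa\Big)^T\prod_{t<s}(\eta_ta'-1).\tag{6}$$

Every factor of the product is at least $1$, and $\phi_0\ge x_0^2/\sqrt2$. This proves the first bound.

For the descending sweep, $1/\eta_t=\mu+(1-\mu)\sin^2(\theta_t/2)$. At least $T/4-1$ indices have $\theta_t\le\pi/4$. If $\kappa\ge10$, these have $\eta_t\ge4.3$, so $\eta_ta'-1\ge3.25$. Since $0.79\cdot3.25^{1/4}>e^{1/20}$, the second bound follows from (6). ∎

### B.2 Proof of Proposition 2

For $0\le i,t<n$, define

$$u_t=\tan\frac{t\delta}2,\qquad G_t=p_t(r_{n-1}),\qquad B_i(u)=\prod_{j=i+1}^{n-1}\frac{u_j-u}{u_j+u}.$$

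Each $B_i$ is a Blaschke product: $|B_i|\le1$ on $\operatorname{Re}u\ge0$, with equality on the imaginary axis. Also $0<G_t\le(1-\mu)^t$.

**Lemma 1.** *For $0\le i,t<n$, we have $p_t(r_i)=G_tB_i(u_t)$.*

*Proof.* Both sides vanish if $t>i$. For $t\le i$, use

$$r_j-r_i=(1-\mu)\sin\frac{(i-j)\delta}2\,\sin\frac{(i+j+1)\delta}2.\tag{7}$$

It gives $\prod_{j<t}(r_j-r_i)=(1-\mu)^t\prod_{m=i-t+1}^{i+t}\sin(m\delta/2)$. Hence, for $t\le i\le n-2$,

$$\frac{p_t(r_i)}{p_t(r_{i+1})}=\frac{\sin((i+1-t)\delta/2)}{\sin((i+1+t)\delta/2)}=\frac{u_{i+1}-u_t}{u_{i+1}+u_t}.$$

Multiplying these ratios proves the lemma. ∎

**Lemma 2.** *There is a zero-free holomorphic function $G$ on $\operatorname{Re}u>0$ with $|G|\le1$ and $G(u_t)=G_t$ for $1\le t<n$.*

*Proof.* Setting $y=0$ in (F4) and integrating in $z$ gives

$$-\log\cos\frac z2=\int_0^\infty\frac{\cosh zx-1}{x\sinh\pi x}\,dx\qquad(|\operatorname{Re}z|<\pi).\tag{8}$$

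Since $\cosh R=\frac{1+\mu}{1-\mu}$,

$$1-\frac{r_{n-1}}{r_j}=\frac{\cos\theta_j+\cos(\delta/2)}{\cos\theta_j+\cosh R}.$$

Factor the numerator and denominator by $\cos\theta+\cos\alpha=2\cos\frac{\theta+\alpha}2\cos\frac{\theta-\alpha}2$, with $\alpha=\delta/2$ and $\alpha=\mathrm iR$. For $j\le n-2$, formula (8) applies to all four factors and yields

$$-\log\Big(1-\frac{r_{n-1}}{r_j}\Big)=\int_0^\infty\frac{2\cosh(\theta_jx)\,[\cosh(\delta x/2)-\cos Rx]}{x\sinh\pi x}\,dx.$$

Now sum over $j<t$, using $2\sum_{j<t}\cosh(\theta_jx)=\sinh(t\delta x)/\sinh(\delta x/2)$. We obtain $G_t=e^{-\Psi(t\delta)}$, where

$$\Psi(z)=\int_0^\infty g(x)\frac{\sinh zx}{\sinh\pi x}\,dx,\qquad g(x)=\frac{\cosh(\delta x/2)-\cos Rx}{x\sinh(\delta x/2)}.$$

The function $g$ is even, continuous and bounded. So $\Psi$ is holomorphic on the strip $0<\operatorname{Re}z<\pi$.

We claim that $\operatorname{Re}\Psi\ge0$ there. By (F4), the functions $\sinh(ax)/\sinh(\pi x)$ for $0<a<\pi$, and $\sin(ax)/\sinh(\pi x)$ for $a>0$, have positive Fourier transforms. They are therefore positive definite. Positive definiteness is preserved by rescaling, products and integration over a parameter. Hence

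$$g(x)=\int_0^{\delta/2}\frac{\sinh ax}{\sinh(\delta x/2)}\,da+\int_0^R\frac{\sin ax}{\sinh(\delta x/2)}\,da$$

is positive definite. For $0<a<\pi$,

$$\operatorname{Re}\Psi(a+\mathrm iy)=\int_0^\infty g(x)\frac{\sinh ax}{\sinh\pi x}\cos(xy)\,dx.$$

This is half the Fourier transform of a continuous, integrable, positive definite function. It is nonnegative by Bochner's theorem.

The map $z\mapsto\tan(z/2)$ sends the strip conformally onto $\operatorname{Re}u>0$. Define $G(\tan(z/2))=e^{-\Psi(z)}$. ∎

The matrix $(p_t(r_i))_{0\le t,i<n}$ is triangular with nonzero diagonal. So every sequence of vectors $X=(X_0,\dots,X_{n-1})$ has a unique expansion

$$X_t=\sum_{i=0}^{n-1}p_t(r_i)\,c_i.$$

Define the norm $\|X\|_*=\sum_i\|c_i\|$. By Lemma 1,

$$\|X_t\|\le G_t\|X\|_*\le e^{-t/\kappa}\|X\|_*.\tag{9}$$

The next lemma contains the cancellation.

**Lemma 3.** *If $\|X\|_*<\varrho$, then the sequence $Q(X)=(Q(X_t))_t$ satisfies $\|Q(X)\|_*\le3nM\|X\|_*^2$.*

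*Proof.* Let $c_i$ and $d_i$ be the coefficients of $X$ and $Q(X)$, and put $A=M\|X\|_*^2$. On $\operatorname{Re}u>0$, define

$$V=\sum_iB_ic_i,\qquad F=\frac{Q(GV)}G.$$

We have $\|V\|\le\|X\|_*$ and $|G|\le1$. So $F$ is holomorphic and $\|F\|\le M|G|\|V\|^2\le A$. By Lemmas 1 and 2,

$$F(u_t)=\sum_jB_j(u_t)\,d_j\qquad(1\le t<n).\tag{10}$$

In particular, $d_{n-1}=F(u_{n-1})$ has norm at most $A$.

Fix $1\le i\le n-2$. For $\Phi$ holomorphic on the right half-plane, let $\Lambda_i(\Phi)$ be minus the sum of the residues there of

$$\frac{(u_i+u_{i+1})\,\Phi(u)}{B_{i-1}(u)\,(u+u_i)(u+u_{i+1})}.\tag{11}$$

This is a fixed linear combination of $\Phi(u_i),\dots,\Phi(u_{n-1})$. Take $\Phi=B_j$.

- If $j<i$, then (11) has no poles in the right half-plane. So $\Lambda_i(B_j)=0$.
- If $j=i$, then (11) equals $\frac{u_i+u_{i+1}}{(u_i-u)(u+u_{i+1})}$. So $\Lambda_i(B_i)=1$.
- If $j>i$, the factors $u+u_i$ and $u+u_{i+1}$ cancel. Then (11) is rational, is $O(u^{-2})$ at infinity, and has all its poles in the right half-plane. So $\Lambda_i(B_j)=0$.

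Together with (10), this gives $d_i=\Lambda_i(F)$.

For $\tau>0$, the residue theorem writes $\Lambda_i(F(\cdot+\tau))$ as an integral over the imaginary axis, where $|B_{i-1}|=1$. Letting $\tau\downarrow0$ and applying Cauchy–Schwarz,

$$\|d_i\|\le\frac{u_i+u_{i+1}}{2\pi}\int_{\mathbb R}\frac{A\,dy}{|\mathrm iy+u_i|\,|\mathrm iy+u_{i+1}|}\le\frac{u_i+u_{i+1}}{2\sqrt{u_iu_{i+1}}}\,A\le\frac54A.$$

The last step uses

$$1\le\frac{u_{i+1}}{u_i}=\frac{\sin((i+1)\delta/2)}{\sin(i\delta/2)}\cdot\frac{\sin((n-i)\delta/2)}{\sin((n-i-1)\delta/2)}\le4.$$

Finally, $d_0=Q(X_0)-\sum_{i\ge1}d_i$. Hence $\sum_i\|d_i\|\le A+\frac52(n-1)A\le3nA$. ∎

The remainder $E$ need not be holomorphic, so we bound it term by term.

**Lemma 4.** *If $\|Y_t\|\le Ae^{-kt/\kappa}$ for all $t$, then $\|Y\|_*\le A\exp\big(6ne^{-k/(2\kappa)}\big)$.*

*Proof.* The scalar sequence that equals $1$ at time $t$ and $0$ elsewhere has coefficients

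$$c_i=\frac{\prod_{j<t}r_j}{\prod_{j\le t,\,j\ne i}(r_j-r_i)}\quad(i\le t),\qquad c_i=0\quad(i>t).$$

Indeed, $\sum_ic_ip_s(r_i)$ is $(-1)^t\prod_{j<t}r_j$ times the divided difference of $p_s$ at $r_0,\dots,r_t$. It vanishes for $s<t$ by degree, vanishes for $s>t$ because all these nodes are roots, and equals $1$ for $s=t$.

Since $|i-j|\le i+j+1\le2n-|i-j|$, formula (7) gives $|r_j-r_i|\ge\frac34(i-j)^2/n^2$. Therefore

$$\sum_i|c_i|\le\Big(\frac{4n^2}3\Big)^t\frac1{t!^2}\sum_{i=0}^t\binom ti^2\le\frac{(3n)^{2t}}{t!^2}.$$

With $\xi=3ne^{-k/(2\kappa)}$, the triangle inequality gives $\|Y\|_*\le A\sum_t(\xi^t/t!)^2\le Ae^{2\xi}$. ∎

**Lemma 5.** *Let $X_{t+1}=(I-H/r_t)X_t-Y_t/r_t$ for $0\le t<n$. Then*

$$\|X\|_*\le\sqrt{2n}\,\big(\|X_0\|+3n^2\|Y\|_*\big),\qquad \|X_n-p_n(H)X_0\|\le\frac{3n^2\|Y\|_*}{\cosh(nR)}.$$

*Proof.* For a polynomial $q$, let $q[\lambda,\nu]$ be the polynomial $(q(\lambda)-q(\nu))/(\lambda-\nu)$. Then

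$$p_{t+1}[\lambda,\nu]=(1-\lambda/r_t)\,p_t[\lambda,\nu]-p_t(\nu)/r_t.$$

If $d_j$ are the coefficients of $Y$, induction gives

$$X_t=p_t(H)X_0+\sum_jp_t[H,r_j]\,d_j\qquad(0\le t\le n).\tag{12}$$

By (F1), (F2) and the mean value theorem, $\|p_n[H,r_j]\|\le3n^2/\cosh(nR)$. This proves the second bound.

For $t<n$, we have $p_t=\sum_ip_t(r_i)\ell_i$. By (12), the coefficients of $X$ are therefore

$$c_i=\ell_i(H)X_0+\sum_j\ell_i[H,r_j]\,d_j.$$

Apply (F2) and (F3) to $\sum_ia_i\ell_i$ for an arbitrary unit vector $(a_i)$. This gives $\sum_i\ell_i[\lambda,\nu]^2\le2(3n^2)^2$ on $[\mu,1]^2$. The spectral theorem and Cauchy–Schwarz now yield, for every vector $v$,

$$\sum_i\|\ell_i(H)v\|\le\sqrt{2n}\,\|v\|,\qquad \sum_i\|\ell_i[H,r_j]v\|\le3n^2\sqrt{2n}\,\|v\|.$$

Summing proves the first bound. ∎

*Proof of Proposition 2.* Set $X^{(0)}=0$. Let $X^{(m+1)}$ solve the recursion of Lemma 5 from $W_0$, with forcing $Y^{(m)}_t=(Q+E)(X^{(m)}_t)$.

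Suppose that $\|X^{(m)}\|_*\le2\sqrt{2n}\,\varepsilon$, which is at most $3\sqrt n\,\varepsilon$. By (9), Lemma 4 and the last condition of (2),

$$\|E(X^{(m)})\|_*\le M\|X^{(m)}\|_*^k\,e^{(k-2)\beta_kn/\kappa}\le M\|X^{(m)}\|_*^2.$$

The final bound is trivial if $E=0$. Adding Lemma 3,

$$3n^2\|Y^{(m)}\|_*\le3n^2\cdot4nM\cdot8n\varepsilon^2=96Mn^4\varepsilon^2\le\varepsilon.\tag{13}$$

Lemma 5 then gives $\|X^{(m+1)}\|_*\le2\sqrt{2n}\,\varepsilon$. So (13) holds for every $m$, and by (9) all arguments of $Q$ and $E$ lie in the ball of radius $\varrho$.

Induction on $m$ shows that $X^{(m)}_t=W_t$ whenever $t<m$ and $t\le n$. In particular, $X^{(n+1)}_n=W_n$. The second bound of Lemma 5, together with (13) and (F1), completes the proof. ∎

### B.3 Proof of Theorem 1

Let $H=\nabla^2f(0)$. The map $Q(W)=\nabla f(W)-HW$ extends holomorphically to a complex ball and vanishes to second order at the origin. After shrinking the ball, the hypotheses of Proposition 2 hold with $E=0$ and some $\varrho,M$ depending on $f$.

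By (1), each step of size $1$ multiplies $\|W_t\|$ by at most $1-\mu$. The sweep therefore starts at distance $\varepsilon\le e^{-(\log^2T)/\kappa}\|W_0\|$, which decays faster than any power of $T$. For large $T$, the first two conditions of (2) hold and $2\varepsilon\le\|W_0\|$. Proposition 2 gives the result. ∎

### B.4 Proof of Theorem 2

The bound on $R_k^\downarrow$ follows from Proposition 1 by letting $\gamma\downarrow0$. The bound $R_k^\uparrow\le R$ follows from (F1).

**The schedule.** Let $f\in\mathcal F_k$ and $H=\nabla^2f(0)$. Let $Q$ collect the Taylor terms of $\nabla f$ at the origin of degrees $2,\dots,k-1$. The remainder satisfies $\|E(W)\|\le M\|W\|^k$. Splitting $z$ into real and imaginary parts gives

$$\|Q(z)\|\le M\sum_{j\ge2}\frac{(\sqrt2\|z\|)^j}{j!}\le2M\|z\|^2\qquad(\|z\|<1).$$

So Proposition 2 applies with $\varrho=1$ and constant $2M$.

Take $n=\lfloor(T-\log^2T)/(1+\beta_k)\rfloor$. Use $T-n$ steps of size $1$, followed by the ascending sweep. The sweep starts at distance

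$$\varepsilon\le e^{-\beta_kn/\kappa}\,e^{-(\log^2T)/\kappa}.$$

Thus (2) holds for all large $T$, uniformly over $\mathcal F_k$. Hence $\mathcal E_k(\eta)\le2/\cosh(nR)$, and $R_k^\uparrow\ge R/(1+\beta_k)$.

**The lower bound on the error.** If $\kappa<40$ or $k>\kappa$, then $100\sqrt k/\kappa\ge R$ and there is nothing to prove. Assume $\kappa\ge40$ and $k\le\kappa$. It suffices to consider a nondecreasing schedule with $\mathcal E_k(\eta)<1/2$. Let $m$ be the number of steps of size at least $10$, and put $s=T-m$. Implied constants below depend only on $\kappa,k,M$.

*Step 1: $m\le21kT/\kappa+O(\log T)$.* Assume $m\ge1$. Then $s\ge1$ and $\eta_{s-1}\ge1/(2T)$, since otherwise the loss $x^2/2$ started at $1$ would give $|x_T|\ge1/2$.

For $t\le s$, put $x_t=\prod_{j<t}(1-2\mu\eta_j)$, and let $w=\mu x_s/T$. Each factor is at least $1-20/\kappa\ge1/2$, so $x_s\ge e^{-40T/\kappa}$. The lower bound on $\eta_{s-1}$ gives $x_t\ge x_s+w$ for all $t<s$.

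Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1,1)$, with $\chi(0)=1$. Define

$$f(x,y)=\mu x^2+0.45\,y^2-c_0w^{k+1}\,\chi\Big(\frac{x-x_s}w\Big)\sin\frac yw.$$

Since $w\le1$, the derivatives of the last term up to order $k+1$ are bounded by $C_kc_0$, with $C_k$ depending only on $k$. Choose $c_0=\min\{\mu,M\}/C_k$. The last term vanishes near the origin, because $w<x_s$. Hence $f\in\mathcal F_k$.

Start at $(1,0)$ and put $c=c_0w^k$. The iterates are $(x_t,0)$ for $t\le s$, and then $y_{s+1}=\eta_sc\ge10c$. The last term of $f$ contributes at most $c$ to $|\partial_yf|$ at any point. So whenever $|y_t|\ge10c$ and $\eta_t\ge10$,

$$|y_{t+1}|\ge(0.9\eta_t-1)|y_t|-\eta_tc\ge7|y_t|.$$

Therefore $7^mc\le|y_T|<1$. Since $\log(1/c)\le40kT/\kappa+O(\log T)$ and $40/\log7<21$, Step 1 follows.

*Step 2: so few large steps give a slow rate on some quadratic.* Apply (F5) with $h=\kappa/k\in[1,\kappa/3]$, so that $1/v\in[\mu,1]$. For every $\eta\ge0$,

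$$-\mathbb E\log|1-\eta/v|=U(0)-U(\eta)\le\int_0^{\min(\eta,h)}\frac{d\xi}{\sqrt{(h-\xi)(\kappa-\xi)}}\le\frac{2\min(\eta,h)}{\sqrt{h(\kappa-h)}}\le\frac{3\sqrt k}\kappa\min(\eta,h).$$

Sum this over the schedule. Some $\lambda\in[\mu,1]$ then satisfies

$$-\log\prod_{t<T}|1-\eta_t\lambda|\le\frac{3\sqrt k}\kappa\,(10T+mh)\le\frac{93\sqrt k}\kappa\,T+O(\log T).$$

The loss $\lambda x^2/2$ belongs to $\mathcal F_k$. Hence $R_k^\uparrow\le100\sqrt k/\kappa$. ∎
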